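# An Upper Bound Theorem for the Dispersal Surface of a Dubins Car Escaping a Convex Polygon

Claude

*Autonomous unpublished manuscript*

*Abstract*—A vehicle with minimum turn radius $R$ must leave a polygon with $n$ edges in minimum time. The states with several optimal trajectories form the dispersal surface. For every convex polygon, at most $n(n-2)$ states have four or more optimal trajectories with both turn directions among them. At most $n^2$ two-way and $n(2n-3)$ three-way patterns of tied edges occur. A sufficiently large regular polygon attains all three bounds. The optimal control in a convex polygon can nevertheless be evaluated in $O(\log^2 n)$ time from $O(n\log n)$ storage. For non-convex simple polygons, quadratic bounds on the patterns of four-way ties are proved in three settings: small turns, states far from the boundary, and polygons in which each disc of radius $R$ meets boundedly many edges. The unrestricted non-convex case remains open.

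## I. INTRODUCTION

A time-optimal feedback law is organized by its singular surfaces [1]. On a dispersal surface several trajectories are equally fast, and the vehicle must choose among them. This work determines how complicated that surface can be for a Dubins car [2] leaving a polygon.

Escape from a disc was solved by Molloy and Shames [3]. Weintraub, Von Moll, Casbeer, Manyam, Pachter, and Taylor [4] solved escape from a half-plane and treated a convex polygon by comparing its $n$ edges. They showed by example that dispersal surfaces occur, and they proposed non-convex polygons as future work. Shortest paths to a point are described in [5], [6], and the distance from a car to polygonal obstacles is computed in [7]. Skeletons for car-like distances were proposed for planning in [8]. The region reachable from a single state inside a convex polygon is studied in [9].

The escape time is a lower envelope of $n$ functions of three variables. Even for algebraic functions, the general bound on the complexity of such an envelope is $O(n^{3+\varepsilon})$ [10]. One may also view it as a planar Voronoi diagram that moves with the heading. For Euclidean sites moving along lines at unit speed, Rubin proved an $O(n^{2+\varepsilon})$ bound [11]. Quadratic bounds are known for similar copies of a fixed convex polygon inside another [12]. These results do not cover the Dubins car, whose reachable set is transcendental and changes shape as it grows.

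The approach here is to compare the support functions of two reachable fronts. The comparison is a zero count of the kind used for Tchebycheff systems [13]. The subsequent counting is modeled on cyclic polytopes and their triangulations [14], [15].

Call a state a *quadruple point* if it has at least four optimal trajectories, of which one starts with a left turn and one with a right turn. The contributions are the following.

1) For convex polygons, the exact maximum numbers of two-way patterns, three-way patterns, and quadruple points are found.
2) For convex polygons, the $O(n)$ feedback evaluation of [4] is reduced to $O(\log^2 n)$ after preprocessing.
3) For simple polygons, quadratic bounds for quadruple points are proved under each of the three restrictions named in the abstract.

Section II proves the comparison of fronts. Section III treats convex polygons, and Section IV treats non-convex polygons. Section V concludes.

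## II. FRONTS OF THE DUBINS CAR

Units are chosen so that the speed and the turn radius equal one. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$, $e^\perp(\varphi)=e(\varphi+\pi/2)$, and $s_+=\max\{s,0\}$. The dynamics are
$$\dot z=e(\theta),\qquad \dot\theta=u,\qquad |u|\le 1. \tag{1}$$
A state is $q=(z,\theta)$, with $z$ interior to the polygon $P$. Headings are represented by real numbers, and states are counted modulo $2\pi$. The least time to reach $\partial P$ is $V(q)$. Every trajectory is interior to $P$ before time $V(q)$.

### A. The Support Function

A trajectory *steers to* $\varphi\in\mathbb R$ if it turns at full rate until its real heading equals $\varphi$ and then goes straight. Such *steering trajectories* comprise the turn-only, turn-straight, and straight strategies of [4].

For $t>0$, the *front* $\Gamma(\varphi)$ is the position a steering trajectory reaches at time $t$. Put $H=\Gamma\cdot e$ and $r(\varphi)=(t-|\varphi-\theta|)_+$. Differentiation in $\varphi$ gives
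$$\Gamma'=r\,e^\perp,\qquad H'=\Gamma\cdot e^\perp,\qquad H''+H=r. \tag{2}$$
With $g(\alpha)=\alpha-\sin\alpha$,
$$H(\varphi)=z\cdot e(\varphi)+\int_0^t\cos\big((|\varphi-\theta|-s)_+\big)\,ds\ \ge\ G(\varphi):=z\cdot e(\varphi)+t-g(|\varphi-\theta|), \t{}\tag{3}$$
and equality holds when $|\varphi-\theta|\le t$.

Any solution of $f''+f=\rho$ satisfies
$$f(\varphi)=f(\xi)\cos(\varphi-\xi)+f'(\xi)\sin(\varphi-\xi)+\int_\xi^\varphi\rho(s)\sin(\varphi-s)\,ds. \tag{4}$$
In particular,
$$H(\nu)-\Gamma(\varphi)\cdot e(\nu)=\int_\varphi^\nu r(s)\sin(\nu-s)\,ds\ge0\qquad\text{for }|\nu-\varphi|\le\pi. \tag{5}$$

The first lemma restates the half-plane solution of [4].

**Lemma 1.** If $|\varphi-\theta|\le\pi$, every trajectory satisfies $z(t)\cdot e(\varphi)\le H(\varphi)$. Equality requires steering to $\varphi$ or, when $|\varphi-\theta|=\pi$, to $2\theta-\varphi$.

*Proof*: At time $s$, the angle between the velocity and $e(\varphi)$ is at least $(|\varphi-\theta|-s)_+$. Integrate and compare with (3). Equality forces this angle to be minimal at all times. ∎

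**Lemma 2.** Let $t=V(q)$ and let $x$ be a point. If $D(\nu)=x\cdot e(\nu)-G(\nu)$ has a local maximum with negative value, then $x$ is interior to $P$.

*Proof*: The condition $D'(\nu)=0$ puts $x$ on the line carrying the straight part of the trajectory that steers to $\nu$. The condition $D''(\nu)\le0$ reads $t+D(\nu)\ge|\nu-\theta|$. Hence this trajectory passes through $x$ at time $t+D(\nu)<V(q)$. ∎

### B. Comparison of Two Fronts

Consider two fronts, indexed by $0$ and $1$, with $\theta_0\le\theta_1$. Define
$$f=H_1-H_0,\qquad \rho=r_1-r_0,\qquad \sigma(\varphi)=(t_1-|\varphi-\theta_1|)-(t_0-|\varphi-\theta_0|).$$
Then $f''+f=\rho$. The function $\sigma$ has slope $2$ on $[\theta_0,\theta_1]$ and is constant on either side. Also, $\rho\ge0$ where $\sigma\ge0$, and $\rho\le0$ where $\sigma\le0$.

The *mirror symmetry* reflects the plane and exchanges the two indices. It preserves $\theta_0\le\theta_1$ and replaces $f(\varphi)$ by $-f(-\varphi)$, and likewise for $\rho$ and $\sigma$.

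If $f(b)=f(c)=0$, integration by parts gives, for every $m$,
$$\int_b^c\rho(s)\sin(s-m)\,ds=f'(c)\sin(c-m)+f'(b)\sin(m-b). \tag{6}$$

**Lemma 3.** Let $\theta_1-\pi\le a<b<c<d\le\theta_0+\pi$. If
$$f(a)\ge0,\qquad f(b)=f(c)=0,\qquad f(d)\le0,$$
then $f\equiv0$ on $[b,c]$.

*Proof*: It suffices to prove that $\rho\equiv0$ on $[b,c]$. If $c-b\ne\pi$, the conclusion then follows from (4). If $c-b=\pi$, both $\theta_j$ lie in $(b,c)$, so $r_0\equiv r_1$ and $f$ is a multiple of $\sin(\varphi-b)$ everywhere. The signs at $a$ and $d$ make this multiple zero.

*Case 1: $\sigma$ takes both signs.* Its zero $m$ lies in $(\theta_0,\theta_1)$, so $[a,d]\subset(m-\pi,m+\pi)$. By mirror symmetry assume $m<c$. Since $\rho\ge0$ on $[c,d]$ and $f(d)\le0$, (4) gives $f'(c)\le0$.

- If $m\le b$, apply (6) with $b$ in place of $m$.
- If $m>b$, then $\rho\le0$ on $[a,b]$, so $f(a)\ge0$ gives $f'(b)\le0$. Apply (6) as written.

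In both cases the integrand is nonnegative and the right side is nonpositive. Thus $\rho\equiv0$ on $[b,c]$.

*Case 2: $\sigma$ has one sign.* By mirror symmetry assume $\sigma\ge0$. Then $\rho\ge0$, $\rho$ is nondecreasing on $(-\infty,\theta_0]$, and $\rho(\theta_0+s)\ge\rho(\theta_0-s)$ for $s\ge0$. It follows that $\rho(\xi+s)\ge\rho(\xi-s)$ for every $\xi\le\theta_0$. By (4),
$$f(\xi+\pi)-f(\xi-\pi)=\int_0^\pi[\rho(\xi+s)-\rho(\xi-s)]\sin s\,ds\ge0\qquad(\xi\le\theta_0). \tag{7}$$
Suppose that $\rho\not\equiv0$ on $[b,c]$. Then (6) with $m=b$ excludes $c-b=\pi$.

If $c-b<\pi$, (6) gives $f'(b)<0<f'(c)$. By (4), $f>0$ on $(b-\pi,b)$ and on $(c,c+\pi)$. Either $d$ lies in the second interval or $d-2\pi$ lies in the first. With (7), both give $f(d)>0$, a contradiction.

If $c-b>\pi$, then $a$ is interior to $[c-2\pi,b]$, an interval shorter than $\pi$. By (7), $f(c-2\pi)\le0=f(b)$. The maximum principle for $f''+f\ge0$ on this interval gives $f(a)\le0$, with equality only if $f(c-2\pi)=0$ and $\rho$ vanishes on the interval.

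Equality must hold, so by (7) the function $\rho$ is symmetric about $\xi=c-\pi<\theta_0$ on $[c-2\pi,c]$. In particular $\rho(c)=0$. Since $\rho>0$ on $(\theta_0,\theta_1+t_1)$ and $c>\theta_0$, this gives $\theta_1+t_1\le c$. By symmetry, $\rho>0$ just to the right of $2\xi-\theta_1-t_1$. That number is less than $\theta_1-t_1$, so $r_1=0$ there, a contradiction. ∎

**Lemma 4.** Suppose that the two states are distinct and that $f$ vanishes on an interval where $r_0,r_1>0$. Then, after the mirror symmetry if necessary, $f=\sigma=0$ on $(-\infty,\theta_0]$ and $\sigma>0$ on $(\theta_0,\infty)$.

*Proof*: On the given interval $\sigma=\rho=0$. If $\theta_0=\theta_1$, then $\sigma\equiv0$ and $f\equiv0$, so the states coincide. Otherwise the interval lies to one side of $(\theta_0,\theta_1)$, which may be taken to be the left. The claim follows from (4). ∎

## III. CONVEX POLYGON ESCAPE

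Let $P=\{x: x\cdot e(\varphi_i)\le h_i\text{ for all }i\}$ have $n$ edges. Index the normal angles increasingly by $i\in\mathbb Z$, with $\varphi_{i+n}=\varphi_i+2\pi$ and $h_{i+n}=h_i$. From now on, every front is taken at time $t=V(q)$, so that $H(\varphi_i)\le h_i$ for all $i$.

The *pattern* of $q$ is the set
$$\{i: |\varphi_i-\theta|\le\pi,\ H(\varphi_i)=h_i\},$$
taken up to a common shift by a multiple of $n$. By Lemma 1, the optimal trajectories are exactly those that steer to $\varphi_i$ for some $i$ in the pattern. Patterns of size two label the sheets of the dispersal surface, and patterns of size three label the curves where sheets meet.

**Theorem 1.** A convex polygon with $n\ge3$ edges has at most
$$n^2\text{ patterns of size two},\qquad n(2n-3)\text{ patterns of size three},\qquad n(n-2)\text{ quadruple points}.$$
Every sufficiently large regular $n$-gon attains all three bounds.

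### A. Proof of the Upper Bounds

Indices in a pattern differ by at most $n$. This gives the first bound.

A pattern $i<j<k$ has $n$ possible values of $j$ modulo $n$, and $2n-3$ possible values of $i+k-2j$. Two different patterns with the same values can be written as $\{i,j,k\}$ and $\{i',j,k'\}$ with $i<i'<j<k'<k$. By mirror symmetry, let the first belong to $q_0$ and the second to $q_1$.

The angles $\varphi_{i'},\varphi_j,\varphi_{k'},\varphi_k$ lie in $[\theta_1-\pi,\theta_0+\pi]$, and $f$ has the signs $+,0,+,-$ there. Choose a zero $\zeta\in(\varphi_{k'},\varphi_k)$. Lemma 3, applied to $\varphi_{i'},\varphi_j,\zeta,\varphi_k$, gives $f(\varphi_{k'})=0$. This contradiction proves the second bound.

At each quadruple point, choose four distinct optimal trajectories with indices $i<j<k<l$ and $\varphi_i<\theta<\varphi_l$. Since $l-i\le n$, one has $1\le k-j\le n-2$. There are therefore $n(n-2)$ possible middle pairs $(j,k)$ up to shift. It remains to show that the middle pair determines the state.

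Suppose that distinct states $q_0,q_1$ have the same middle pair. Apply Lemma 3 with $b=\varphi_j$ and $c=\varphi_k$, taking for $a$ the first angle of $q_1$ and for $d$ the last angle of $q_0$. It gives $f\equiv0$ on $[b,c]$.

All steering angles beyond $\theta+t$ give the same trajectory, as do all angles below $\theta-t$. The four trajectories are distinct, so $r_0,r_1>0$ on $[b,c]$. By Lemma 4, one may assume that $f=0$ to the left of $\theta_0$ and that $\sigma>0$ to its right. As $\theta_0<d\le\theta_0+\pi$,
$$f(d)=\int_{\theta_0}^d\rho(s)\sin(d-s)\,ds>0.$$
This contradicts $f(d)\le0$. ∎

### B. Proof of Sharpness

Take a regular polygon centered at the origin, with large inradius $h$. Given $j,k$ with $1\le k-j\le n-2$, put
$$\theta=\frac{\varphi_j+\varphi_k}{2},\qquad \alpha_1=\frac{(k-j)\pi}{n},\qquad \alpha_2=\alpha_1+\frac{2\pi}n,\qquad w=\frac{g(\alpha_2)-g(\alpha_1)}{\cos\alpha_1-\cos\alpha_2},$$
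and let $z=-w\,e(\theta)$.

When $h>w+2$, (3) shows that the time to the line with normal angle $\theta+\alpha$, $|\alpha|\le\pi$, is $h+w\cos\alpha+g(|\alpha|)$. On $(0,\pi)$ its derivative is $\sin\alpha\,(\tan(\alpha/2)-w)$, so it first decreases and then increases. Its values at $\alpha_1$ and $\alpha_2$ agree. Hence the pattern is exactly $\{j-1,j,k,k+1\}$. This produces $n(n-2)$ quadruple points.

In coordinates aligned with the heading, the four active functions $G(\varphi_i)-h_i$ have the following gradients with respect to $(z,\theta,t)$:
$$\big(\cos\alpha_m,\ \pm\sin\alpha_m,\ \pm(1-\cos\alpha_m),\ 1\big),\qquad m=1,2.$$
These are independent, because $\cos\alpha_1\ne\cos\alpha_2$ and $\cot(\alpha_1/2)\ne\cot(\alpha_2/2)$. Every nonempty subset of the pattern therefore occurs at a nearby state. The subsets include all $n^2$ pairs, and the $n(2n-3)$ triples with gaps $(1,m)$ or $(m,1)$ for $1\le m\le n-1$. ∎

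*Remark.* No general position is assumed in Theorem 1. Both turn directions are required of a quadruple point because, in a degenerate polygon, four left turns can remain tied along a whole arc of states.

### C. Feedback Evaluation

A table of patterns can need quadratic storage. The table is avoidable, because turn-straight times are affine in the center of the turning circle. The following result assumes unit-cost real arithmetic with trigonometric functions and their inverses.

**Theorem 2.** A convex $n$-gon can be stored in $O(n\log n)$ space so that $V(q)$ and an optimal trajectory are found in $O(\log^2n)$ time for every state $q$.

**Algorithm 1:** Convex Polygon Escape Query

1. $o_L\leftarrow z+e^\perp(\theta)$ and $o_R\leftarrow z-e^\perp(\theta)$
2. $T_1\leftarrow\min\{h_i+\varphi_i-o_L\cdot e(\varphi_i):\theta\le\varphi_i\le\theta+\pi\}-\theta$
3. $T_2\leftarrow\min\{h_i-\varphi_i-o_R\cdot e(\varphi_i):\theta-\pi\le\varphi_i\le\theta\}+\theta$
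4. $T_3,T_4\leftarrow$ first times at which a sustained left or right turn meets $\partial P$, or $\infty$ if it does not
5. **return** the least $T_m$ and its trajectory

*Proof*: Each candidate in lines 2 and 3 equals $h_i-z\cdot e(\varphi_i)+g(|\varphi_i-\theta|)$. By (3), steering to $\varphi_i$ reaches $\partial P$ no later than this. Thus every $T_m$ is at least $V$. An optimal trajectory with a straight part attains $T_1$ or $T_2$, and any other attains $T_3$ or $T_4$.

Lines 2 and 3 minimize a linear function over a contiguous range of the points $(e(\varphi_i),h_i\pm\varphi_i)\in\mathbb R^3$. For $m$ points, linear minimization takes $O(\log m)$ time with $O(m)$ storage [16]. Store this structure at each node of a balanced tree over two periods of indices. Each range is a union of $O(\log n)$ nodes, as in the half-plane proximity queries of [17].

Line 4 is circular ray shooting in a simple polygon, which takes $O(\log^2n)$ time with $O(n\log n)$ storage [18]. ∎

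## IV. NON-CONVEX POLYGON ESCAPE

Let $P$ be a simple polygon with $n$ edges. Its *features* are its vertices and open edges. A quadruple point is *ordinary* if it has exactly four optimal trajectories. Its *signature* is the list of features on which they end.

The following description of shortest paths to a point, with free final heading, is taken from [5], [6]. Such a path is either a steering trajectory that turns toward the side on which the point lies, or two opposite turns of which the second is longer than $\pi$. The latter form is needed only for points inside a turning circle.

**Theorem 3.** There is an absolute constant $K$ such that the following hold for every simple polygon with $n$ edges.

(a) There are $O(n^2)$ quadruple points whose optimal trajectories are all steering trajectories that turn by at most $0.7$ radians. These include every quadruple point with $V\le0.7$, and hence all of them if $P$ has diameter at most $0.7$.

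(b) The ordinary quadruple points at distance greater than $K$ from $\partial P$ have $O(n^2)$ signatures.

(c) If each unit disc meets at most $k$ edges, then the ordinary quadruple points of $P$ have $O(k^4n^2)$ signatures in total.

The regular polygons of Section III.B show that the order $n^2$ is necessary in each part.

### A. States with Common Features

At each quadruple point in (a) or (b), choose four optimal trajectories with final headings $a<b<c<d$ in $[\theta-t,\theta+t]$, where $a<\theta<d$. Let them end on the features $F_a,F_b,F_c,F_d$. Note that $r>0$ on $(a,d)$. The front lies in $P$, so a trajectory with a straight part that ends on an open edge arrives along the outward normal.

Take $\theta\in[0,2\pi)$ and fix a constant $\delta\le0.1$. Divide the quadruple points into $O(1)$ *classes*, within which each of $\theta,a,b,c,d$ varies by at most $\delta$. In this subsection $q_0,q_1$ are distinct members of one class, with $\theta_0\le\theta_1$.

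**Lemma 5.** If $q_0,q_1$ share $F_b$ and $F_c$, then $\max b_j<\min c_j$. The function $f$ has a zero $\zeta_b$ between $b_0$ and $b_1$, and a zero $\zeta_c$ between $c_0$ and $c_1$. If $f'(\zeta_c)\ge0$, then $\zeta_c\le c_0$. In setting (b), the first two statements also hold for a shared pair $F_a,F_b$.

*Proof*: If $F_c$ is an edge, then $c_0=c_1$ and $f$ vanishes there. If it is a vertex, (5) gives $f(c_0)\ge0\ge f(c_1)$. If moreover $c_0<c_1$, then (2) gives
$$f'(\zeta_c)=-\int_{c_0}^{\zeta_c}r_0\cos(s-\zeta_c)\,ds-\int_{\zeta_c}^{c_1}r_1\cos(s-\zeta_c)\,ds<0.$$
The other zeros are obtained in the same way.

The ordering is immediate if either feature is an edge or if some $c_j-b_j\ge\pi$. Otherwise the normal angle of the chord joining the two vertices lies in both intervals $(b_j,c_j)$. ∎

**Lemma 6.** If also $\zeta_c-\zeta_b<\pi$, then, after the mirror symmetry if necessary,
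$$f'(\zeta_c)\ge0,\qquad \sigma(\zeta_c)\ge0,\qquad\sigma(d_0)>0. \tag{8}$$

*Proof*: If $\rho\equiv0$ on $[\zeta_b,\zeta_c]$, apply Lemma 4 on $[\max b_j,\min c_j]$.

Otherwise choose $m\in[\zeta_b,\zeta_c]$ so that the integrand in (6) is nonnegative. Then $f'(\zeta_b)$ or $f'(\zeta_c)$ is positive, and by mirror symmetry it is the latter. By (6) with $m=\zeta_b$, the function $\rho$ is positive somewhere in the interval. Hence $\sigma(\zeta_c)>0$. Finally $\zeta_c\le c_0<d_0$ by Lemma 5. ∎

The aim is to show that $q_1$ reaches the last exit point of $q_0$ too early. Put
$$x=\Gamma_0(d_0)\in\partial P,\qquad p=\Gamma_0(c_0),\qquad D(\nu)=x\cdot e(\nu)-G_1(\nu).$$
By Lemma 2, a negative local maximum of $D$ is a contradiction. The next lemma uses the absence of holes.

**Lemma 7.** Suppose that $q_0,q_1$ share $F_b$ and $F_c$, that $c_j-b_j<\pi/2$, and that $f'(\zeta_c)\ge0$. Suppose also that $(x-p)\cdot e(\nu)<0$ for $b_0\le\nu\le c_0$. Then the segment $[p,x]$ contains a point $y$ that either equals $\Gamma_1(c_1)$ or lies in the open chord from $\Gamma_1(b_1)$ to $\Gamma_1(c_1)$. Consequently, for $\nu$ within $\pi$ of both $b_1$ and $c_1$,
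$$(x-p)\cdot e(\nu)<0\quad\Longrightarrow\quad x\cdot e(\nu)<H_1(\nu). \tag{9}$$

*Proof*: If $p=\Gamma_1(c_1)$, take $y=p$. Otherwise $F_c$ is an edge, and $\Gamma_1(c_1)-p$ is a positive multiple of $e^\perp(c_0)$.

For a point $v$ in the open chord from $\Gamma_j(b_j)$ to $\Gamma_j(c_j)$, the function $v\cdot e-G_j$ is negative on $[b_j,c_j]$ by (5). It increases at $b_j$ and decreases at $c_j$. By Lemma 2, both chords lie in $P$. So does the closed polygonal curve $\Lambda$ with successive vertices $\Gamma_0(b_0),p,\Gamma_1(c_1),\Gamma_1(b_1)$.

Near $p$, the winding number of $\Lambda$ is zero beyond the line of $F_c$. It is therefore $\pm1$ in the convex angle of $\Lambda$ at $p$. By hypothesis, the segment from $p$ to $x$ starts into this angle. Since $P$ is simple, points of nonzero winding number are interior to $P$. Thus $(p,x]$ meets $\Lambda$.

It cannot meet the two sides incident to $p$. It also stays strictly behind the tangent line of $\Gamma_0$ at $b_0$, which contains the side on $F_b$. It therefore meets the remaining open chord.

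Finally, (9) follows by writing $x=y+(x-y)$ and using (5). ∎

### B. Small Turns

*Proof of Theorem 3(a)*: It suffices to show that two members of a class cannot share $F_b$ and $F_c$. Suppose that they do. All their final headings lie in an interval of length $1.5<\pi/2$, and (8) may be assumed.

By (8), $r_1>0$ on $[b_1,d_0]$, so $G_1=H_1$ there. By (4), $f\ge0$ on $[\zeta_c,d_0]$, and both $f(d_0)$ and $f'(d_0)$ are positive.

The vector $x-p=\int_{c_0}^{d_0}r_0e^\perp\,ds$ has a negative component along $e(\nu)$ for $\min b_j\le\nu\le c_0$. Hence (9) gives $D<0$ on $[b_1,c_0]$. On $[c_0,d_0]$, (5) gives
$$D=(x\cdot e-H_0)-f<0.$$

At the right endpoint, $D'(d_0)=-f'(d_0)<0$. At the left endpoint, with $y$ from Lemma 7,
$$D'(b_1)=(x-y)\cdot e^\perp(b_1)+(y-\Gamma_1(b_1))\cdot e^\perp(b_1)>0.$$
Thus $D$ has a negative local maximum, a contradiction.

When $V\le0.7$, paths with two turns are too long to be optimal. Going straight shows that $V$ never exceeds the diameter of $P$. ∎

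### C. States Far from the Boundary

Fix a small absolute constant $\beta>0$ and put $\delta=\beta/2$. The constant $K$ is then taken large, and $o(1)$ refers to $K\to\infty$. Call a state *far* if its distance from $\partial P$ exceeds $K$.

At a far state, every optimal trajectory is a steering trajectory that turns by at most $\pi+o(1)$. For $|\varphi-\theta|\le4\pi$, one has $H=G$ and $\Gamma(\varphi)=z+t\,e(\varphi)+O(1)$. Two facts follow for angles in this range.

(F1) For any $x\in\partial P$, the function $x\cdot e-G$ has a local maximum within $o(1)$ of each real argument $\omega$ of $x-z$. Indeed, it equals $|x-z|\cos(\nu-\omega)-t+g(|\nu-\theta|)$, and $|g'|\le2$.

(F2) $\Gamma(\varphi)\cdot e(\nu)<H(\nu)$ whenever $0<|\nu-\varphi|\le2\pi-0.5$. This is (5) up to separation $\pi$, and it follows from the estimate for $\Gamma$ beyond that.

**Lemma 8.** Consider two consecutive optimal trajectories of a far state that both turn left by at least $\beta$. Over all far states, such trajectories end on only $O(n)$ pairs of features. The same holds for right turns.

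*Proof*: It suffices to treat states with $\theta\in[\theta_*-\delta,\theta_*]$. Choose a smooth $2\pi$-periodic function $w$ with $w(\varphi)\ge\varphi-\theta_*$ on $[\theta_*,\theta_*+2\pi]$, and with equality on $[\theta_*+\beta/4,\theta_*+3\pi/2]$. Put
$$h(\varphi)=o_L\cdot e(\varphi)+t+\theta-\theta_*-w(\varphi),\qquad o_L=z+e^\perp(\theta).$$
For large $K$, $h''+h>0$. So $h$ is the support function of a strictly convex body $S$, which contains $z$. Both exit points lie on $\partial S$.

Each $v\in\partial P$ is reached by a left turn to some heading $\nu\in[\theta_*,\theta_*+2\pi)$, followed by a segment. This takes time at least $t$, so $v\cdot e(\nu)\ge G(\nu)\ge h(\nu)$. Hence $S\subset P$.

Suppose that the chords joining the exit points of two such states cross at a point interior to both chords. Follow the four half-chords from the crossing until they leave $S_0\cap S_1$. A half-chord of state $0$ leaves at a point of $\partial S_1\cap S_0$, and $h_1\le h_0$ at the normal of $S_1$ there. The reverse inequality holds for the half-chords of state $1$.

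By strict convexity, the four normals are distinct and occur in the same cyclic order as the half-chords. But $h_1-h_0$ is an affine function of $e(\varphi)$, and such a function alternates weakly in sign at four points of a circle only if it vanishes. The two states then have the same $o_L$ and the same $t+\theta$. All four points are therefore exits of both states, which contradicts consecutiveness.

The chords thus do not cross. The feature pairs form an outerplanar graph on $2n$ vertices, which has $O(n)$ edges. ∎

*Proof of Theorem 3(b)*: Up to reflection, every ordinary far quadruple point falls into one of three cases.

*Case 1: $|b-\theta|\le0.1$ and $|c-\theta|\le0.1$.* The class and the pair $F_b,F_c$ again determine the state. Suppose otherwise, and assume (8). If $d_0\le\theta_0+0.7$, the proof of part (a) applies without change. So let $d_0>\theta_0+0.7$.

For $\theta_0-0.2\le\nu\le c_0$,
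$$(x-p)\cdot e(\nu)=t_0[\cos(d_0-\nu)-\cos(c_0-\nu)]+O(1)<0,$$
and (9) gives $D(\nu)<0$.

Put $L=\zeta_c-\zeta_b$. Here $\rho=\sigma$ is nondecreasing, so (6) gives $f'(\zeta_c)\le\sigma(\zeta_c)\tan(L/2)$. For $\nu=\zeta_c+\gamma$, integration by parts in (4) gives
$$f(\nu)=f'(\zeta_c)\sin\gamma+\sigma(\zeta_c)(1-\cos\gamma)+\int_{\zeta_c}^{\nu}\sigma'(s)[1-\cos(\nu-s)]\,ds.$$
For $0\le\gamma\le\pi$, all terms are nonnegative. For $\pi<\gamma<2\pi-L$, the first two sum to at least
$$\sigma(\zeta_c)\sin\gamma\,[\tan(L/2)+\tan(\gamma/2)]\ge0.$$
Also $f(d_0)>0$, because $\sigma(d_0)>0$. With (F2), this gives $D<0$ on $[c_0,\zeta_b+2\pi)$.

Thus $D$ is negative on $(\zeta_b-0.1,\zeta_b+2\pi)$. By (F1), this interval contains a local maximum, a contradiction.

*Case 2: $b<\theta-0.1$ and $c\ge\theta+\beta$.* By Lemma 8, there are $O(n)$ choices for $F_a,F_b$ and $O(n)$ choices for $F_c,F_d$.

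*Case 3: $b<\theta-0.1$ and $c<\theta+\beta$.* By Lemma 8, there are $O(n^2)$ choices for $F_a,F_b,F_c$. It suffices to show that these and the class determine the state.

Two distinct states sharing them give zeros $\zeta_a<\zeta_b<\zeta_c$ of $f$, with $\zeta_b<\theta_0-0.05$ and $\zeta_c<\theta_0+2\beta$. Solving $f'''+f'=\sigma'$ yields $f=\mu U+W$, where $\mu$ is a constant and
$$U(\varphi)=2\sin\frac{\varphi-\zeta_a}2\sin\frac{\varphi-\zeta_b}2,\qquad W(\varphi)=2\int_{\theta_0}^{\theta_1}\big[1-\cos\big((\varphi-s)_+\big)\big]\,ds.$$
Put $\Delta=\theta_1-\theta_0$. If $\Delta=0$, the third zero forces $f\equiv0$ and the states coincide. Hence $\Delta>0$.

On $[\theta_0,\theta_0+1]$, the function $U$ is bounded below by an absolute positive constant. Since $W(\zeta_c)\le4\beta^2\Delta$, it follows that $|\mu|=O(\beta^2\Delta)$. If $\zeta_c\le\theta_0$, then $\mu=0$.

On $(\theta_0,\theta_0+\sqrt\beta]$, one has $W'/W\ge\cot(\sqrt\beta/2)$, so $W/U$ is strictly increasing when $\beta$ is small. On $[\theta_0+\sqrt\beta,\theta_0+3\pi/2]$, one has $W\ge\beta\Delta/5>|\mu U|$. Therefore $f\ge0$ on $[\zeta_c,\theta_0+3\pi/2]$, with strict inequality beyond $\max\{\zeta_c,\theta_0\}$. In particular $f'(\zeta_c)\ge0$, $\zeta_c\le c_0$, and $f(d_0)>0$.

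To the left of $\theta_0$, $f=\mu U$ has bounded coefficients. By (3), $z_1-z_0=O(1)$. By (F1), $D$ then has a local maximum at some $\nu=d_0+o(1)$. If $\nu\ge c_0$, (5) gives $D(\nu)<0$.

If $\nu<c_0$, then $d_0-c_0=o(1)$ and $(x-p)\cdot e(\nu)<0$. When $p=\Gamma_1(c_1)$, this gives $D(\nu)<0$ at once. Otherwise $F_c$ is an edge and $f'(\zeta_c)>0$, so $c_0=c_1\in(\theta_0,\theta_0+2\beta)$.

By (F2), each point $v\ne\Gamma_j(c_j)$ of the segment from $z_0$ to $\Gamma_j(c_j)$ satisfies $v\cdot e<H_j$ on $[\theta_j-3\pi/2,\theta_j+3\pi/2]$. By (F1) and Lemma 2, both segments lie in $P$. So does the triangle with vertices $z_0,p,\Gamma_1(c_1)$.

The segment from $p$ to $x$ starts into this triangle, and so it meets the opposite side at a point $y$. Then
$$x\cdot e(\nu)\le y\cdot e(\nu)<H_1(\nu).$$
In every case $D$ has a negative local maximum, a contradiction. ∎

*Proof of Theorem 3(c)*: Part (b) covers the far states. At any other state, $V$ is at most an absolute constant $K'$. All exit features then lie within distance $K'$ of $z$, and there are $O(k)$ such features.

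The boundaries of the $K'$-neighborhoods of the features consist of $O(n)$ segments and circular arcs. Hence only $O(n^2)$ different sets of nearby features occur. Each set gives $O(k^4)$ signatures. ∎

## V. CONCLUSION

For a Dubins car escaping a convex polygon, the two middle exit directions determine a quadruple point. This yields the exact maximum of $n(n-2)$ quadruple points, and the exact maxima for two-way and three-way patterns were also found. The optimal feedback can be evaluated in polylogarithmic time without storing this structure. Quadratic bounds for quadruple points extend to simple polygons under the restrictions of Theorem 3.

A quadratic bound has not been proved for polygons with holes, or for non-convex polygons with arbitrarily fine detail at intermediate escape times. Barriers, across which the escape time jumps, have not been counted. These questions are left for future work.
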